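# Proving Error Control for Adaptive Filtering Procedures by Leaving Out One Base p-value

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scientific finding gains credibility when it recurs in several studies. The AdaFilter procedures of Wang, Gui, Su, Sabatti and Owen search for such findings by testing many partial conjunction (PC) nulls at a data-dependent threshold. Their main guarantee is that AdaFilter Bonferroni controls the per-family and familywise error rates when all base p-values are independent and valid. The existing proof combines a conditional validity lemma, obtained by summing over subsets of studies, with a comparison of auxiliary thresholds. We give a proof that needs neither. It uses two counting inequalities and one conditional expectation, and only requires each null base p-value to be valid given the others. Under this condition, the same idea gives the known FDR bound $\alpha\sum_{j\le M}1/j$ for AdaFilter BH with $M$ hypotheses. It also gives asymptotic FDR control under the original assumptions of independent studies, weak dependence within studies and regular limits. We show by example that the accompanying limits for the threshold and the false discovery proportion can fail under those assumptions, and we prove them under one further condition.

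## 1. Introduction

A signal seen in a single experiment may reflect a peculiarity of that experiment. The partial conjunction test [1, 6] asks for more: its null hypothesis is false only when the signal is present in at least $r$ of $n$ studies. In genetics this question is asked for a large number $M$ of features at once, so the data form an $n\times M$ matrix of base p-values.

Correcting for all $M$ PC nulls is often very conservative. Wang et al. [9] proposed AdaFilter, which corrects only for the features that pass a filter. The filter, the threshold and the tests all use the same data, so error control is not evident. The main theorem [9, Theorem 4.2] states that, for independent valid base p-values, AdaFilter Bonferroni at level $\alpha$ makes at most $\alpha$ false rejections in expectation. Its proof rests on a conditional validity lemma, as does the later refinement by Tran [7].

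Here we prove that theorem directly, for all $n\ge r\ge2$ and all $M$, allowing ties and discrete or conservative p-values. The proof uses no outside result. We then apply the same idea to the two FDR theorems of [9]. The finite-sample theorem and the asymptotic error control are recovered in full. Two convergence statements in the asymptotic theorem turn out to need an additional condition.

The intuition is that each false rejection can be charged to a single small null entry of the matrix. That entry matters only if the rest of its column is already small enough to pass the filter. But in that case the entry has no influence on the Bonferroni threshold. Each null entry is thus compared with a level set by the other entries, and these levels sum to at most $\alpha$.

Section 2 fixes notation and recalls the existing argument. Section 3 derives the two counting inequalities. Section 4 states the results and relates them to earlier work, and Section 5 concludes. Proofs are in Section S1. The entire proof of the main theorem consists of Sections 3.1 and S1.1.

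## 2. Adaptive filtering for partial conjunctions

### 2.1 Problem setup

Let $P_{ij}\in[0,1]$ be the p-value for the base null $H_{0ij}$ of study $i\le n$ and feature $j\le M$. All base p-values are *valid*: $\mathbb P(P_{ij}\le t)\le t$ for every $t\ge0$ if $H_{0ij}$ is true. Fix $2\le r\le n$ and put
$$k=n-r+1.$$
The PC null $H_{0j}^{r/n}$ says that column $j$ has at most $r-1$ false base nulls, that is, at least $k$ true ones. When it holds we call $j$ a *null column*.

With $P_{(1)j}\le\dots\le P_{(n)j}$ the sorted entries of column $j$, the filtering and selection statistics are
$$F_j=kP_{(r-1)j},\qquad S_j=kP_{(r)j}.$$
For $\gamma\ge0$ define
$$N(\gamma)=\#\{j:F_j<\gamma\},\quad R(\gamma)=\#\{j:S_j<\gamma\},\quad V(\gamma)=\#\{\text{null } j:S_j<\gamma\}.$$

**Definition 1** (AdaFilter [9]). At level $\alpha>0$, AdaFilter Bonferroni and AdaFilter BH reject the PC nulls with $S_j<\gamma_0$, where $\gamma_0$ is, respectively,
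$$\gamma_0^{\rm Bon}=\sup\{\gamma\in[0,\alpha]:\gamma N(\gamma)\le\alpha\},$$
$$\gamma_0^{\rm BH}=\sup\{\gamma\in[0,\alpha]:\gamma N(\gamma)\le\alpha\,(R(\gamma)\vee1)\}.$$

We call the members of these sets *feasible*. Both suprema are feasible because $N$ and $R$ are left-continuous. Both are positive because $\alpha/M$ is feasible.

Writing $V=V(\gamma_0)$ and $\mathrm{FDP}=V/(R(\gamma_0)\vee1)$, the per-family error rate, familywise error rate and false discovery rate are
$$\mathrm{PFER}=\mathbb E(V),\qquad \mathrm{FWER}=\mathbb P(V\ge1),\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$

### 2.2 The "conditional validity" approach

The proof in [9] has two stages. The first shows that a null column with independent entries satisfies
$$\mathbb P(S_j<\gamma)\le\gamma\,\mathbb P(F_j<\gamma)\tag{1}$$
for fixed $\gamma$. It expands both sides over subsets of the studies, removes a null index from each subset, splits each resulting product in two, and bounds how often each smaller subset occurs. The second stage passes to the random threshold. It introduces an auxiliary threshold for each column, shows that this is at most $\gamma_0^{\rm Bon}$ with equality on a suitable event, and applies (1) conditionally.

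## 3. The idea of leaving out one base p-value

Take $n=r=2$ and a column in which $H_{01j}$ is true. With $\gamma_0=\gamma_0^{\rm Bon}$, the column is rejected exactly when
$$P_{1j}<\gamma_0\,1_{P_{2j}<\gamma_0}.$$
Although $\gamma_0$ depends on $P_{1j}$, the right side does not. At every candidate threshold above $P_{2j}$, the column passes the filter whatever the value of $P_{1j}$. So, under independence, the rejection probability is at most the mean of the right side. That side is nonzero only for columns that pass the filter, so its sum over null columns is at most $\gamma_0N(\gamma_0)\le\alpha$.

### 3.1 Two counting inequalities

For general $n$ and $r$, the following statistic takes the place of $P_{2j}$.

**Definition 2** (Leave-one-out filtering statistic). Let $G_{ij}$ be $k$ times the $(r-1)$th smallest entry of column $j$ after $P_{ij}$ is deleted.

Deleting one entry shifts an order statistic by at most one place, so
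$$F_j\le G_{ij}\le S_j.$$
In each null column, fix $k$ entries whose base nulls are true. Let $\mathcal I$ be the nonrandom set of all chosen positions $(i,j)$.

If a null column has $S_j<\gamma$, then at least $r$ of its entries are below $\gamma/k$. Only $r-1$ of its entries lie outside $\mathcal I$, so one of these small entries is in $\mathcal I$. As $G_{ij}\le S_j$, this gives
$$V(\gamma)\le\sum_{(i,j)\in\mathcal I}1_{kP_{ij}<\gamma}\,1_{G_{ij}<\gamma}.\tag{2}$$
As $F_j\le G_{ij}$ and no column has more than $k$ positions in $\mathcal I$, we also have
$$\sum_{(i,j)\in\mathcal I}1_{G_{ij}<\gamma}\le kN(\gamma).\tag{3}$$
Both inequalities hold for every matrix and every $\gamma$, so $\gamma$ may depend on the data.

## 4. Theoretical guarantees for AdaFilter

### 4.1 Error control for finite $M$

Let $P_{-ij}$ denote all entries other than $P_{ij}$. We assume that, whenever $H_{0ij}$ is true,
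$$\mathbb P(P_{ij}\le t\mid P_{-ij})\le t\quad\text{almost surely, for all }t\ge0.\tag{4}$$
Independent valid p-values satisfy (4). The next two results therefore contain Theorems 4.2 and 4.3 of [9].

**Theorem 1.** *Under (4), AdaFilter Bonferroni satisfies $\mathrm{FWER}\le\mathrm{PFER}\le\alpha$.*

**Theorem 2.** *Under (4), AdaFilter BH satisfies $\mathrm{FDR}\le\alpha\sum_{j=1}^M1/j$.*

**Remark 1.** We never use (1), but it now takes one line. For a null column with independent entries, the single-column case of (2) gives
$$\mathbb P(S_j<\gamma)\le\sum_{i:(i,j)\in\mathcal I}\frac\gamma k\,\mathbb P(G_{ij}<\gamma)\le\gamma\,\mathbb P(F_j<\gamma).$$

### 4.2 FDR control as $M\to\infty$

Now fix $n$, $r$ and $\alpha\in(0,1)$. In place of (4), we suppose that the $n$ studies are independent and adopt the three assumptions of [9].

**Assumption 1** (Weak dependence). For every $i$ and $t$,
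$$\sum_{j\ne j'}\big|\mathrm{Cov}(1_{P_{ij}<t},1_{P_{ij'}<t})\big|=o(M^2).$$

**Assumption 2** (Limits). The fraction of null columns tends to $\pi_0\in(0,1)$. For every $\gamma$, the averages of $\mathbb P(F_j<\gamma)$ and $\mathbb P(S_j<\gamma)$ over null columns have limits $\tilde F_0(\gamma)$ and $\tilde S_0(\gamma)$. The averages over the other columns have limits $\tilde F_1(\gamma)$ and $\tilde S_1(\gamma)$.

Put $\tilde F=\pi_0\tilde F_0+(1-\pi_0)\tilde F_1$ and $\tilde S=\pi_0\tilde S_0+(1-\pi_0)\tilde S_1$. Let $f(\gamma)=\gamma\tilde F(\gamma)/\tilde S(\gamma)$, with $f(\gamma)=0$ if $\tilde S(\gamma)=0$, and let $\gamma_\infty=\sup\{\gamma:f(\gamma)\le\alpha\}$.

**Assumption 3** (Regularity). (a) The function $f$ is strictly increasing on some interval $(\gamma_\infty-\delta,\gamma_\infty]\subset(0,\infty)$ with $\delta>0$. (b) Both $\tilde S_0$ and $\tilde S_1$ are continuous at $\gamma_\infty$.

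In [9], condition (a) is worded as "monotonically increasing" and is used in the strict sense, for instance to deduce $f(\gamma_\infty)>0$.

**Theorem 3.** *Suppose that the studies are independent and Assumptions 1–3 hold. Then AdaFilter BH has the following properties.*

*(i) For every $\eta>0$, $\mathbb P(\mathrm{FDP}>\alpha+\eta)\to0$. Hence $\limsup_{M\to\infty}\mathrm{FDR}\le\alpha$.*

*(ii) If, in addition,*
$$x\tilde F(x-)>\alpha\tilde S(x+)\quad\text{for all }x\in(\gamma_\infty,\alpha],\tag{5}$$
*then $\gamma_0^{\rm BH}\overset p\to\gamma_\infty$ and $\mathrm{FDP}\overset p\to\pi_0\tilde S_0(\gamma_\infty)/\tilde S(\gamma_\infty)\le\alpha$.*

Since $f>\alpha$ above $\gamma_\infty$, the inequality in (5) is automatic wherever $\tilde F$ and $\tilde S$ are continuous.

**Remark 2.** Theorem 4.4 of [9] asserts the limits in (ii) without (5), so part (ii) is narrower than that statement. Some restriction is unavoidable: Section S1.4 gives independent discrete p-values that satisfy Assumptions 1–3 and violate both limits. By part (i), asymptotic error control is unaffected.

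### 4.3 Discussion of related literature

The procedures and their error bounds are due to Wang et al. [9]. Our proof of Theorem 2 also retains their auxiliary BH threshold and their harmonic bound on reciprocal ranks.

Tran [7] sharpens the Bonferroni bound by the expected fraction of nulls among the columns that pass the filter. That proof cites (1) and uses two lemmas comparing thresholds. One of them, Lemma A.2, restricts the defining supremum to values above $F_j$. We make a similar restriction to values above $G_{ij}$. The difference is that $G_{ij}$ does not involve $P_{ij}$, so ordinary validity of one entry replaces (1). Tran [8] develops Šidák versions of AdaFilter around a sharper form of (1). We have not examined the appendix proofs of [8], and claim no priority for Remark 1.

The closest precedent for charging errors to base nulls is Bogomolov and Heller [3, Theorem 3.1 of the arXiv version]. For $n=r=2$, with each study making its selection from its own data, they charge a false claim to one study and condition on the other. The AdaFilter threshold depends on all studies jointly, and our argument shows that such charging still works entry by entry. The invariance we use is akin to the stability of selection rules in [2]. The pigeonhole step in (2) is the usual reason that the Bonferroni PC p-value of [1] is valid.

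## 5. Conclusion

The false rejections of AdaFilter Bonferroni are bounded in number by those of a weighted Bonferroni test of the base nulls, in which no weight depends on the p-value it is applied to. This explains its error control under independence, and more generally under (4). The same counting handles AdaFilter BH. It does not decide whether the harmonic factor in Theorem 2 can be removed.

# Supplementary Information

## S1. Proofs

### S1.1 Proof of Theorem 1

Write $\gamma_0=\gamma_0^{\rm Bon}$. With the convention $\sup\varnothing=0$, put
$$W_{ij}:=\gamma_0\,1_{G_{ij}<\gamma_0}=\sup\{\gamma\in(G_{ij},\alpha]:\gamma N(\gamma)\le\alpha\}.$$
For $\gamma>G_{ij}$ we have $F_j<\gamma$, and so $N(\gamma)=1+\sum_{h\ne j}1_{F_h<\gamma}$. Hence $W_{ij}$ is a function of $P_{-ij}$ alone. Applying (2), (4) and (3) in turn,
$$\mathbb P(V\ge1)\le\mathbb E(V)\le\sum_{(i,j)\in\mathcal I}\mathbb P(kP_{ij}<W_{ij})\le\frac1k\sum_{(i,j)\in\mathcal I}\mathbb E(W_{ij})\le\mathbb E\big(\gamma_0N(\gamma_0)\big)\le\alpha.\qquad\square$$

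### S1.2 Proof of Theorem 2

Write $\gamma_0=\gamma_0^{\rm BH}$. Let $\gamma_j>0$ be the BH threshold after column $j$ is replaced by zeros, and let
$$\rho_{ij}=\#\{h:F_h\le G_{ij}\}=1+\#\{h\ne j:F_h\le G_{ij}\}.$$
Both are functions of $P_{-ij}$.

Suppose that $S_j<\gamma_0$. The replacement changes neither $N$ nor $R$ on $(S_j,\infty)$, where the largest feasible point lies, so $\gamma_j=\gamma_0$. Since $G_{ij}\le S_j<\gamma_0$, feasibility gives $\alpha R(\gamma_0)\ge\gamma_0N(\gamma_0)\ge\gamma_j\rho_{ij}$ for every $i$. Charging each false rejection to a position in $\mathcal I$, as in (2), we obtain
$$\mathrm{FDP}\le\alpha\sum_{(i,j)\in\mathcal I}\frac{1_{kP_{ij}<\gamma_j}}{\gamma_j\rho_{ij}}.$$
By (4), and then by $G_{ij}\ge F_j$,
$$\mathrm{FDR}\le\frac\alpha k\,\mathbb E\sum_{(i,j)\in\mathcal I}\frac1{\rho_{ij}}\le\alpha\,\mathbb E\sum_{j=1}^M\frac1{\#\{h:F_h\le F_j\}}\le\alpha\sum_{m=1}^M\frac1m.$$
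The last step holds because the $m$th smallest $F_j$ has denominator at least $m$. $\square$

### S1.3 Proof of Theorem 3

Write $\gamma_0=\gamma_0^{\rm BH}$. "With high probability" means with probability tending to one. For fixed $\gamma$, Assumption 1 gives
$$D(\gamma):=\sum_i\sum_{j,j'}\big|\mathrm{Cov}(1_{kP_{ij}<\gamma},1_{kP_{ij'}<\gamma})\big|=o(M^2).$$
For any row $i$ and any fixed set $J$ of columns,
$$\mathrm{Var}\Big(\sum_{j\in J}1_{kP_{ij}<\gamma}\Big)\le D(\gamma).\tag{6}$$

**Part I: Convergence at a fixed threshold.** The Efron–Stein inequality ([5]; [4, Theorem 3.1]) states that a square-integrable function $T$ of independent random vectors $Y_1,\dots,Y_n$ satisfies
$$\mathrm{Var}(T)\le\sum_i\mathbb E\,\mathrm{Var}(T\mid Y_l,\ l\ne i).$$
Apply it to the $n$ rows. Given all rows but the $i$th, each of $1_{F_j<\gamma}$ and $1_{S_j<\gamma}$ is either constant or equal to $1_{kP_{ij}<\gamma}$. By (6), the variances of $N(\gamma)$, $R(\gamma)$ and $V(\gamma)$ are therefore at most $nD(\gamma)$. Assumption 2 now yields
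$$\frac{N(\gamma)}M\overset p\to\tilde F(\gamma),\qquad\frac{R(\gamma)}M\overset p\to\tilde S(\gamma),\qquad\frac{V(\gamma)}M\overset p\to\pi_0\tilde S_0(\gamma).\tag{7}$$

Take any $a\in(\gamma_\infty-\delta,\gamma_\infty)$. Assumption 3(a) and the definition of $\gamma_\infty$ give $0<f(a)<\alpha$. Thus $\tilde S(a)>0$, and $a\le f(a)<\alpha$ because $\tilde F\ge\tilde S$. By (7), with high probability $a$ is feasible and
$$\gamma_0\ge a,\qquad R(\gamma_0)\ge R(a)\ge M\tilde S(a)/2.\tag{8}$$

**Part II: Error control.** Fix $\epsilon\in(0,1)$. For $u>0$ let
$$X_{ij}(u)=1_{kP_{ij}<u}-\mathbb P(kP_{ij}<u),\qquad T_i(u)=\sup_\gamma\Big|\sum_{j:(i,j)\in\mathcal I}X_{ij}(u)\,1_{G_{ij}<\gamma}\Big|.$$
Condition on all rows but the $i$th. This fixes $G_{i1},\dots,G_{iM}$, so the sums in $T_i(u)$ are partial sums in a fixed order, with terms in $[-1,1]$. Each is within $\epsilon M$ of a partial sum whose length is a multiple of $\lceil\epsilon M\rceil$. At most $1/\epsilon$ such sums are nonempty. Chebyshev's inequality and (6) give
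$$\mathbb P\big(T_i(u)>2\epsilon M\big)\le\frac{D(u)}{\epsilon^3M^2}\to0.$$
So, with high probability, $T_i(u)\le2\epsilon M$ for all $i$ and all $u$ in the finite grid $\{\epsilon,2\epsilon,\dots,\lceil\alpha/\epsilon\rceil\epsilon\}$.

On this event choose a grid point $u\in[\gamma_0,\gamma_0+\epsilon]$. For $(i,j)\in\mathcal I$, validity gives $1_{kP_{ij}<\gamma_0}\le u/k+X_{ij}(u)$. By (2), (3) and the feasibility of $\gamma_0$,
$$V(\gamma_0)\le uN(\gamma_0)+\sum_iT_i(u)\le\alpha\,(R(\gamma_0)\vee1)+(2n+1)\epsilon M.$$
With (8), this shows that $\mathrm{FDP}\le\alpha+(4n+2)\epsilon/\tilde S(a)$ with high probability. Since $\epsilon$ is arbitrary and $\mathrm{FDP}\le1$, (i) follows.

**Part III: The two limits.** Assume (5), and let $b\in(\gamma_\infty,\alpha]$. Every $x\in[b,\alpha]$ lies in an open interval $(u,v)$ with $u>0$ and $u\tilde F(u)>\alpha\tilde S(v)$. By (7), with high probability $uN(u)>\alpha(R(v)\vee1)$, and then no point of $(u,v)$ is feasible. Finitely many such intervals cover $[b,\alpha]$, so $\gamma_0<b$ with high probability. Together with (8) and $\gamma_0\le\alpha$, this proves $\gamma_0\overset p\to\gamma_\infty$.

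The functions $V$ and $R$ are nondecreasing. Apply (7) at points on either side of $\gamma_\infty$ and use Assumption 3(b) to get
$$V(\gamma_0)/M\overset p\to\pi_0\tilde S_0(\gamma_\infty),\qquad R(\gamma_0)/M\overset p\to\tilde S(\gamma_\infty)>0.$$
The ratio gives the limit of the FDP, which is at most $\alpha$ by (i). $\square$

### S1.4 The example in Remark 2

Let $n=r=2$ and $\alpha=1/2$. In study 1, every base null is false and $P_{1j}=0$. In study 2, the p-values are independent with the following laws.

| Column | $H_{02j}$ | $\mathbb P(P_{2j}=0)$ | $\mathbb P(P_{2j}=1/4)$ | $\mathbb P(P_{2j}=1)$ |
|---|---|---|---|---|
| $j$ even | true | $0$ | $1/4$ | $3/4$ |
| $j$ odd | false | $1/2$ | $1/4$ | $1/4$ |

The null p-values are valid, $F_j=0$ and $S_j=P_{2j}$. Hence $f(\gamma)$ equals $4\gamma$ on $(0,1/4]$, $2\gamma$ on $(1/4,1]$ and $\gamma$ beyond $1$. So $\gamma_\infty=1/8$, Assumptions 1–3 hold, and $\tilde S_0(\gamma_\infty)=0$.

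The count $B=\#\{j:S_j\le1/4\}$ has mean $M/2+O(1)$ and variance $3M/16$. By the central limit theorem, $\mathbb P(B>M/2)\to1/2$. On this event the point $B/(2M)\in(1/4,1/2]$ is feasible, so $\gamma_0^{\rm BH}>1/4$ and $\mathrm{FDP}=V(1/2)/B$. This last ratio tends to $1/4$ in probability. Thus the threshold does not converge in probability to $1/8$, nor the FDP to $0$.

The proof in [9] uses $\inf_{[x,\alpha]}f>\alpha$ for $x>\gamma_\infty$. Here $f>\alpha$ at every point above $\gamma_\infty$, yet $f(\gamma)\to\alpha$ as $\gamma\downarrow1/4$.
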